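\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}{\succeq_{\mathrm{mc}}}
\newcommand{\lnoisy}{\succeq_{\mathrm{ln}}}
\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rank}{rank}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{clm}[thm]{Claim}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\title{A Linear Number of Outputs Suffices\\ for Channel Comparison with Advantage}
\author{Claude}
\date{Autonomous unpublished manuscript}

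\begin{document}
\maketitle

\begin{abstract}
This paper shows that every finite channel with $k$ inputs is equivalent, up to
advantage $\eps\le 1/2$ in the more capable and less noisy orders, to a channel
with $O(k\eps^{-2}\log^2(1/\eps))$ outputs. The constant is universal, and
nothing is assumed about the transition probabilities. The two channels convey
the same information, to within $\eps$ per symbol, for every code and every
source. Quantizing the output, in contrast, can require exponentially many
letters. For small $\eps$ and $k\ge\eps^{-3}$ we prove a lower bound of
$\Omega(k\eps^{-2})$ outputs.

The proof writes entropy as an integral of seminorms and balances them
simultaneously with a volume barrier. It establishes existence and does not give
an efficient algorithm. Consequences are derived for list decoding and for
hidden Markov processes.
\end{abstract}

\section{Introduction}

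We continue the study of channel comparison with advantage, a quantitative form
of the K\"orner--Marton orders~\cite{KM77} due to Kougang-Yombi and
H\k{a}z{\l}a~\cite{KH24} (see also~\cite{HRF22} for quantum channels).
Let $W$ and $V$ be channels with a common input $X$ and outputs $Y$ and $Z$.
One writes $W+\eta\mc V$ if $I(X;Y)+\eta\ge I(X;Z)$ for every input distribution.
One writes $W+\eta\lnoisy V$ if $I(U;Y)+\eta\ge I(U;Z)$ for every Markov chain
$U\to X\to(Y,Z)$, which is a stronger requirement. We call $W$ and $V$
\emph{$\eta$-equivalent} if $W+\eta\lnoisy V$ and $V+\eta\lnoisy W$.
Throughout, alphabets are finite, there are $k\ge2$ inputs, and information is
measured in nats.

These relations tensorize. Hence a channel can be replaced by a simpler one,
for all codes and all block lengths at once, at a price of $\eta$ per symbol.
In~\cite{KH24} the binary symmetric channel is replaced by an erasure channel,
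and at equal capacities the price is found numerically to be at most $0.04$ bits.
We ask how far this method reaches. Given an arbitrary channel, how simple can
its substitute be if the price is to be small? We measure simplicity by the
number of outputs. Our main result is that the price can be bounded in terms of
the number of outputs \emph{per input} alone.

\begin{thm}
\label{thm:main}
There is a universal constant $C$ with the following property. For every channel
$W$ with $k$ inputs and every $L\ge32k$, there is a channel $V$ with at most $L$
outputs which is $\eta$-equivalent to $W$, where
\[
\eta=C\sqrt{\frac kL}\,\ln\frac Lk\;.
\]
Moreover, $V(y|x)=r_yW(y|x)$ for some weights $r_y\ge0$, at most $L$ of which are
nonzero. In particular, $O(k\eps^{-2}\ln^2(1/\eps))$ outputs suffice for any
advantage $0<\eps\le1/2$.
\end{thm}

The mutual informations involved can be as large as $\ln k$, yet the error does
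not grow with $k$. One consequence is that every channel is within a universal
constant of a channel with a square transition matrix.

\begin{cor}
\label{cor:square}
There is a universal constant $C'$ such that, for every integer $1\le L\le k$,
every channel with $k$ inputs is $(\ln(k/L)+C')$-equivalent to a channel with at
most $L$ outputs. For the noiseless channel, advantage $\ln(k/L)$ is necessary.
\end{cor}

The next theorem shows that, for large $k$, the number of outputs in
Theorem~\ref{thm:main} is optimal up to the factor $\ln^2(1/\eps)$. We do not know
whether this factor is needed. The theorem also shows that linear size is
impossible if the substitute has to be more capable in the original sense.

\begin{thm}
\label{thm:lower}
There are universal constants $c,\eps_0>0$ such that, for every $k$, some channel
$W$ with $k$ inputs has the following properties. Let $0<\eps\le\eps_0$, and let
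$V$ be any channel with $L$ outputs such that $W+\eps\mc V$ and $V+\eps\mc W$.
\begin{enumerate}[1)]
\item If $k\ge\eps^{-3}$, then $L\ge ck\eps^{-2}$.
\item If $V\mc W$ holds with zero advantage, then $L\ge k(k-1)/4$.
\end{enumerate}
\end{thm}

We now relate these results to earlier work. Reducing the output alphabet is a
basic step in the construction of polar codes~\cite{TV13}, where the substitute is
a degraded or upgraded version of $W$. For fixed $k$ and a given input
distribution, the optimal worst-case error of both operations is of order
$L^{-2/(k-1)}$~\cite{Tal17,KT19,OT21}. For growing $k$, degrading can require
$e^{\lfloor k/8\rfloor}$ outputs even if the loss of a whole nat is allowed
(Claim~\ref{clm:degrade}). Quantization in the less noisy order was used
in~\cite{GRP20} for symmetric channels with binary input. Note that preserving the
mutual information for \emph{one} input distribution is easy, by Carath\'eodory's
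theorem. Tensorization needs all input distributions.

Theorem~\ref{thm:main} can be seen as a counterpart for entropy of the linear-size
spectral sparsifiers of Batson, Spielman and Srivastava~\cite{BSS12}. Related
sparsification theorems concern subspaces of $L_1$~\cite{Tal90}, sums of
norms~\cite{JLLS23}, distinguishability norms of quantum
measurements~\cite{AL16}, and cuts with additive error~\cite{BST19}. The bounds
of~\cite{Tal90,JLLS23} lose powers of $\ln k$. Even without that loss, a relative
error $\eps$ would only give advantage of order $\eps\ln k$. We avoid this by
writing entropy as an integral of seminorms, one for each scale, and balancing the
scales with errors that form a convergent series.

Several ideas in the balancing step come from discrepancy theory. Sparsification
by repeated partial coloring is from~\cite{RR20}, and finding partial colorings
through the second-order behavior of a potential is from~\cite{PV23,LWZ25}. The use
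of a volume that is convex in each coefficient separately follows the approach of
Reis and Rothvoss to linear-size $\ell_1$ sparsifiers~\cite{RR26}. We prove the
version that we need in full.

\subsection{List decoding}

The first application in~\cite{KH24} turns an advantage into a bound on the list
size for transitive linear codes. A standard blowing-up argument~\cite{AGK76} does
this for arbitrary reliable codes, which gives Theorem~\ref{thm:main} an
operational form.

\begin{thm}
\label{thm:list}
For every channel $W$ with $k$ inputs and every $0<\eps\le1/2$, there is a channel
$V$ with $O(k\eps^{-2}\ln^2(1/\eps))$ outputs such that the following holds. If
codes $\mathcal C_n$ of block length $n\to\infty$ have vanishing maximal error
probability on one of the two channels, then on the other channel they can be list
decoded with list size at most $e^{\eps n}$ and vanishing maximal error
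probability.
\end{thm}

\subsection{Hidden Markov process entropy rate}

The second application in~\cite{KH24} bounds the entropy rate $\overline H$ of a
hidden Markov process by changing the observation channel. In the same way, a large
observation alphabet can be replaced by one whose size is proportional to the number
of states. The replacement does not depend on the law of the hidden process.

\begin{thm}
\label{thm:hmm}
For every channel $W$ with $k$ inputs and every $0<\eps\le1/2$, there is a channel
$V$ with $O(k\eps^{-2}\ln^2(1/\eps))$ outputs such that the following holds. For
every stationary input process $X$, Markov or not, its observations $Y$ through $W$
and $Z$ through $V$ satisfy
\[
\Big|\big(\overline H(Y)-H(Y_1|X_1)\big)-\big(\overline H(Z)-H(Z_1|X_1)\big)\Big|\le\eps\;.
\]
\end{thm}

\paragraph{Organization}
Section~\ref{sec:def} fixes notation, and Section~\ref{sec:norms} gives the
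integral formula for entropy. Theorem~\ref{thm:main} and
Corollary~\ref{cor:square} are proved in Section~\ref{sec:main}, the lower bounds
in Section~\ref{sec:lower}, and the two applications in Section~\ref{sec:app}.
The appendix contains the proof of a lemma on volumes.

\section{Definitions and basic properties}
\label{sec:def}

We start by recalling the tensorization property.

\begin{pro}[Proposition 2.4 in \cite{KH24}]
\label{pro:tensor}
If $W+\eta\mc V$, then $W^n+\eta n\mc V^n$ for every $n\ge1$. The same holds for
$\lnoisy$.
\end{pro}

Let $\X=\{1,\ldots,k\}$ be the input alphabet, and let $\psi(t)=t\ln t$ with
$\psi(0)=0$. Outputs that never occur are discarded. For an output $y$ of $W$ we
write
\[
m_y=\sum_xW(y|x)\;,\qquad \nu_y(x)=\frac{W(y|x)}{m_y}\;.
\]
Thus $\nu_y$ is the posterior distribution of a uniform input, and
\begin{equation}
\label{eq:rows}
\sum_ym_y\nu_y=\one\;,\qquad\sum_ym_y=k\;.
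\end{equation}

\begin{defn}
For $P\in[0,\infty)^k$ and a distribution $\nu$ on $\X$, let
\[
\Ent_\nu(P)=\sum_x\nu(x)\psi(P_x)-\psi(\langle\nu,P\rangle)\;,\qquad
\HH_W(P)=\sum_{x,y}P_xW(y|x)\ln\frac{\sum_{x'}P_{x'}W(y|x')}{P_xW(y|x)}\;,
\]
where terms with $P_xW(y|x)=0$ are omitted.
\end{defn}

The function $\HH_W$ is homogeneous of degree one, and it equals $H(X|Y)$ when $P$
is the distribution of $X$. Substituting $W(y|x)=m_y\nu_y(x)$ gives
\begin{equation}
\label{eq:H}
\HH_W(P)=-\sum_xP_x\sum_ym_y\psi(\nu_y(x))-\sum_ym_y\Ent_{\nu_y}(P)\;.
\end{equation}

\begin{clm}
\label{clm:equiv}
We have both $W+\eta\mc V$ and $V+\eta\mc W$ if and only if
$|\HH_V(P)-\HH_W(P)|\le\eta\|P\|_1$ for all $P\in[0,\infty)^k$. In that case $W$ and
$V$ are $2\eta$-equivalent.
\end{clm}
\begin{proof}
The first statement follows from $I(X;Y)=H(X)-H(X|Y)$ and homogeneity. For the
second, write $I(U;Y)=I(X;Y)-I(X;Y|U)$. Each of the two terms changes by at most
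$\eta$ when $Y$ is replaced by $Z$.
\end{proof}

\section{Entropy as an integral of seminorms}
\label{sec:norms}

For a distribution $\nu$ on $\X$, a number $s>0$ and $P\in\R^k$, define
\[
\|P\|_{\nu,s}=\max_{A\subseteq\X}\frac{\sum_{x\in A}\nu(x)|P_x|}{s+\nu(A)}\;.
\]
This is a maximum of seminorms, hence a seminorm. Writing $|P|$ for the vector of
absolute values, we have
\begin{equation}
\label{eq:normbounds}
\frac{\langle\nu,|P|\rangle}{1+s}\le\|P\|_{\nu,s}\le
\min\left(\frac{\langle\nu,|P|\rangle}{s},\|P\|_\infty\right)\;.
\end{equation}
The following formula comes from the familiar representation of relative entropy
by hockey-stick divergences (see, e.g.,~\cite{SV16}), by exchanging the two axes of
integration.

\begin{lem}
\label{lem:integral}
For every $P\in[0,\infty)^k$,
\[
\Ent_\nu(P)=\int_0^\infty\left(\|P\|_{\nu,s}-\frac{\langle\nu,P\rangle}{1+s}\right)ds\;.
\]
\end{lem}
\begin{proof}
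Let $\bar P=\langle\nu,P\rangle$. If $\bar P=0$, both sides vanish, so assume
$\bar P>0$. For $s,\lambda>0$, the inequality $\|P\|_{\nu,s}>\lambda$ says that
$\sum_{x\in A}\nu(x)(P_x-\lambda)>s\lambda$ for some $A$. Therefore
\[
\|P\|_{\nu,s}>\lambda\iff s<\sum_x\nu(x)(P_x/\lambda-1)_+\;,\qquad
\frac{\bar P}{1+s}>\lambda\iff s<(\bar P/\lambda-1)_+\;.
\]
The integral in the statement is the area of
$\{(s,\lambda):\bar P/(1+s)\le\lambda<\|P\|_{\nu,s}\}$. Integrating over $s$ first,
this area equals
\[
\int_0^\infty\Big(\sum_x\nu(x)(P_x/\lambda-1)_+-(\bar P/\lambda-1)_+\Big)\,d\lambda\;.
\]
For $t\ge\lambda_0>0$ we have
$\int_{\lambda_0}^\infty(t/\lambda-1)_+\,d\lambda=\psi(t)-t(1+\ln\lambda_0)+\lambda_0$,
and for $t=0$ this integral is zero. The terms linear in $t$ cancel. So, for small
$\lambda_0$, the integral over $[\lambda_0,\infty)$ is within $\lambda_0$ of
$\Ent_\nu(P)$. Let $\lambda_0\to0$.
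\end{proof}

By~\eqref{eq:normbounds}, every dyadic range of $s$ can contribute about
$\langle\nu,P\rangle$ to the entropy. However, a range around a small $s$ also
contributes at most about $s\|P\|_\infty$. This second bound will make the errors
summable.

\section{Reducing the number of outputs}
\label{sec:main}

The main tool is a balancing theorem for several families of seminorms.

\begin{thm}
\label{thm:balance}
Let $M\ge1$ and $J\ge0$ be integers, and let $E\subseteq\R^M$ be a linear subspace
with $\codim E+J+1\le M/4$. For $0\le j\le J$ and $1\le y\le M$, let $f_{j,y}$ be a
seminorm on $\R^k$. Assume that for all $j$ and $P$,
\begin{equation}
\label{eq:hyp}
\sum_yf_{j,y}(P)\le\min\big(\|P\|_1,\;16^{-j}k\|P\|_\infty\big)\;.
\end{equation}
Then there is $\sigma\in E\cap[-1,1]^M$, with at least $M/8$ coordinates equal to
$-1$, such that for all $P\in\R^k$,
\[
\sum_{j=0}^J\Big|\sum_y\sigma_yf_{j,y}(P)\Big|\le3300\sqrt{\frac kM}\,\|P\|_1\;.
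\]
\end{thm}

We first deduce our main result and then return to the proof of
Theorem~\ref{thm:balance}.

\begin{lem}
\label{lem:step}
Let $W$ have $k$ inputs and $M=Rk$ outputs, where $R\ge32$. There is a channel
$V(y|x)=r_yW(y|x)$ with at most $7M/8$ outputs such that, for all
$P\in[0,\infty)^k$,
\[
|\HH_V(P)-\HH_W(P)|\le C_1\frac{\ln R}{\sqrt R}\,\|P\|_1\;,
\]
where $C_1$ is a universal constant.
\end{lem}
\begin{proof}
Let $J=\lceil\log_{16}M\rceil$ and define the seminorms
\[
f_{0,y}(P)=\frac{m_y}{\ln R}\int_1^R\|P\|_{\nu_y,s}\,ds\;,\qquad
f_{j,y}(P)=\frac{m_y}{15}\int_{16^{-j}}^{16^{1-j}}\|P\|_{\nu_y,s}\,ds\quad(1\le j\le J)\;.
\]
By~\eqref{eq:rows} and~\eqref{eq:normbounds} we have
$\sum_ym_y\|P\|_{\nu_y,s}\le\min(\|P\|_1/s,\,k\|P\|_\infty)$. Integrating over $s$
gives~\eqref{eq:hyp}, where for $j=0$ we also use $\|P\|_1\le k\|P\|_\infty$. Let
$E$ be the space of solutions $\sigma$ of the $2k$ equations
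\begin{equation}
\label{eq:constraints}
\sum_y\sigma_ym_y\nu_y(x)=0\;,\qquad\sum_y\sigma_ym_y\psi(\nu_y(x))=0\qquad(x\in\X)\;.
\end{equation}
Since $M\ge32k\ge64$, we have $2k+J+1\le M/16+\log_{16}M+2\le M/4$. Take $\sigma$
from Theorem~\ref{thm:balance} and let $V(y|x)=(1+\sigma_y)W(y|x)$.

By the first group of equations in~\eqref{eq:constraints}, $V$ is a channel. It has
at most $7M/8$ outputs, and their posteriors $\nu_y$ are unchanged. By the second
group of equations and~\eqref{eq:H},
\begin{equation}
\label{eq:diff}
\HH_W(P)-\HH_V(P)=\sum_y\sigma_ym_y\Ent_{\nu_y}(P)\;.
\end{equation}
Lemma~\ref{lem:integral} gives
\[
m_y\Ent_{\nu_y}(P)=(\ln R)f_{0,y}(P)+15\sum_{j=1}^Jf_{j,y}(P)
-m_y\langle\nu_y,P\rangle\ln\frac{1+R}{1+16^{-J}}+e_y(P)\;,
\]
where $e_y(P)$ is the contribution of $s>R$ and of $s<16^{-J}$.
By~\eqref{eq:normbounds},
\[
0\le e_y(P)\le m_y\left(\frac{\langle\nu_y,P\rangle}R+\frac{\|P\|_\infty}M\right)\;,
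\qquad\text{so}\qquad\sum_ye_y(P)\le\frac2R\|P\|_1\;.
\]
Substitute this expansion into~\eqref{eq:diff}. The terms with
$\langle\nu_y,P\rangle$ cancel by~\eqref{eq:constraints}. Since $15\le5\ln R$, what
remains is at most $(5\cdot3300\ln R/\sqrt R+2/R)\|P\|_1$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $R_0=L/k\ge32$. Apply Lemma~\ref{lem:step} repeatedly, as long as there are more
than $L$ outputs. Number the applications backwards by $i=0,1,\ldots$. In
application $i$ we have $R\ge(8/7)^iR_0$. The function $\ln R/\sqrt R$ decreases for
$R\ge32$, so the final channel $V$ satisfies
\[
|\HH_V(P)-\HH_W(P)|\le C_1\|P\|_1\sum_{i\ge0}\frac{\ln R_0+i\ln(8/7)}{(8/7)^{i/2}\sqrt{R_0}}
=O\left(\frac{\ln R_0}{\sqrt{R_0}}\right)\|P\|_1\;.
\]
Each step only reweights the outputs. Claim~\ref{clm:equiv} now gives the stated
equivalence. For the last assertion, take $R_0$ to be a large constant multiple of
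$\eps^{-2}\ln^2(1/\eps)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:square}]
Theorem~\ref{thm:main} gives a channel with at most $32k$ outputs which is
$O(1)$-equivalent to $W$. Let $Z'$ be its output. Partition its output alphabet into
at most $L$ groups of size at most $\lceil32k/L\rceil\le33k/L$, and let $Z$ be the
group of $Z'$. Then
\[
0\le I(U;Z')-I(U;Z)\le H(Z'|Z)\le\ln(33k/L)\;.
\]
For the last statement, a uniform input to the noiseless channel gives information
$\ln k$, whereas $L$ outputs give at most $\ln L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:balance}}

To certify that a signed sum of seminorms is nowhere too negative, we use the volume
of an associated convex set. Its properties are collected in the next lemma, which
is proved in the appendix.

\begin{lem}
\label{lem:volume}
Let $\theta>0$ and let $f_1,\ldots,f_M$ be seminorms on $\R^k$. For $a\in\R^M$ let
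$h_a(P)=\theta\|P\|_1+\sum_ya_yf_y(P)$, and define
\[
K(a)=\{v\in\R^k:\langle v,P\rangle\le h_a(P)\text{ for all }P\in\R^k\}\;,\qquad
\Lambda(a)=\ln\frac{\vol K(a)}{(2\theta)^k}\;.
\]
\begin{enumerate}[1)]
\item The function $\Lambda:\R^M\to[-\infty,\infty)$ is continuous, concave and
nondecreasing in each coordinate, and $\Lambda(0)=0$. If $\Lambda(a)$ is finite,
then $h_a\ge0$.
\item The function $e^\Lambda$ is convex in each coordinate separately.
\item If $\kappa>0$ and $\sum_yf_y(P)\le\kappa k\|P\|_\infty$ for all $P$, then
$\Lambda(\theta\one)\le2k\sqrt\kappa$.
\end{enumerate}
\end{lem}

Recall that $b$ is a supergradient of $\Lambda$ at $a$ if
$\Lambda(a+u)\le\Lambda(a)+\langle b,u\rangle$ for all $u$. By part 1), the set where
$\Lambda$ is finite is open. At each of its points supergradients exist, they have
nonnegative entries, and the one-sided derivative in direction $u$ is the minimum of
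$\langle b,u\rangle$ over the supergradients.

Let
\[
\theta=\sqrt{k/M}\;,\qquad\theta_j=2^{-j}\theta\;,\qquad\beta_j=2^{1-j}\theta M\;,
\]
and let $\Lambda_j$ be the function of Lemma~\ref{lem:volume} for $\theta_j$ and
$f_{j,1},\ldots,f_{j,M}$. We choose $\sigma$ by minimizing a potential, and then
verify the two required properties.

\paragraph{The potential}
By~\eqref{eq:hyp} and part 3) of the lemma,
$\Lambda_j(\theta_j\one)\le2k4^{-j}=\beta_j\theta_j$. Let $p_j$ be a supergradient
of $\Lambda_j$ at $\theta_j\one$. Then
$0=\Lambda_j(0)\le\beta_j\theta_j-\theta_j\|p_j\|_1$, so $\|p_j\|_1\le\beta_j$. Let
$E'$ consist of the vectors of $E$ orthogonal to $p_0,\ldots,p_J$. Then
$\codim E'\le M/4$, and for $\sigma\in E'$ and $\tau\ge0$,
\begin{equation}
\label{eq:tangent}
\Lambda_j(\tau\one\pm\sigma)\le\beta_j\theta_j+(\tau-\theta_j)\|p_j\|_1\le\beta_j(\theta_j+\tau)\;.
\end{equation}
For $\sigma\in E'\cap[-1,1]^M$ and numbers $\tau_{j,+},\tau_{j,-}\ge0$, define
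\[
\Phi(\sigma,\tau)=\sum_{j,\pm}\left(2\tau_{j,\pm}-\frac{\Lambda_j(\tau_{j,\pm}\one\pm\sigma)}{\beta_j}\right)
-\frac{3200\,\theta}M\|\sigma\|_2^2\;.
\]
This is a continuous function with values in $(-\infty,\infty]$, and $\Phi(0,0)=0$.
By~\eqref{eq:tangent} and $\sum_j\theta_j\le2\theta$,
\[
\Phi(\sigma,\tau)\ge\sum_{j,\pm}\tau_{j,\pm}-3204\,\theta\;.
\]
Hence $\Phi$ attains its minimum. From now on $(\sigma,\tau)$ is a minimizer and
$a_{j,\pm}=\tau_{j,\pm}\one\pm\sigma$.

\paragraph{The error is small}
The minimum is at most zero. So $\sum_{j,\pm}\tau_{j,\pm}\le3204\,\theta$, and all
$\Lambda_j(a_{j,\pm})$ are finite. By part 1) of the lemma and~\eqref{eq:hyp},
\[
\mp\sum_y\sigma_yf_{j,y}(P)\le\theta_j\|P\|_1+\tau_{j,\pm}\sum_yf_{j,y}(P)
\le(\theta_j+\tau_{j,\pm})\|P\|_1\;.
\]
Therefore $\sum_j|\sum_y\sigma_yf_{j,y}(P)|\le3206\,\theta\|P\|_1$.

\paragraph{Many coordinates are extreme}
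It remains to show that at least $M/4$ coordinates of $\sigma$ are $\pm1$. Then
either $\sigma$ or $-\sigma$ satisfies the theorem. Suppose instead that
$|\sigma_y|<1$ for more than $3M/4$ indices $y$.

Increasing $\tau_{j,\pm}$ cannot decrease $\Phi$. Hence the one-sided derivative of
$\Lambda_j$ at $a_{j,\pm}$ in direction $\one$ is at most $2\beta_j$, and there is a
supergradient $b_{j,\pm}\ge0$ at this point with $\|b_{j,\pm}\|_1\le2\beta_j$. Let
$w=\sum_{j,\pm}b_{j,\pm}/\sqrt{\beta_j}$. Then
\[
\|w\|_1\le4\sum_j\sqrt{\beta_j}\le20\sqrt{\theta M}\;.
\]
Let $F$ be the set of indices $y$ with $|\sigma_y|<1$ and $w_y\le4\|w\|_1/M$. By
Markov's inequality $|F|>M/2$. Furthermore,
\begin{equation}
\label{eq:l2}
\sum_{j,\pm}\frac1{\beta_j}\sum_{y\in F}b_{j,\pm}(y)^2\le\sum_{y\in F}w_y^2
\le\frac{4\|w\|_1^2}M\le1600\,\theta\;.
\end{equation}
Identify $\R^F$ with the vectors supported on $F$, and let $\Pi$ be the orthogonal
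projection of $\R^F$ onto $E'\cap\R^F$. Then $\rank\Pi>M/4$. Let $\xi$ be a standard
Gaussian vector in $\R^F$. Fix $T>0$ and let $B$ be the event $\|\xi\|_2\le T$. We
will move $\sigma$ by $\delta\Pi\xi$ on this event, with $\delta\to0$.

Fix $j$ and a sign, and omit them from the notation. The function
\[
\Gamma(u)=\Lambda(a)+\langle b,u\rangle-\Lambda(a+u)
\]
is convex, takes values in $[0,\infty]$, and tends to zero as $u\to0$. By part 2) of
the lemma and Jensen's inequality, applied to one coordinate at a time,
$\EE e^{\Lambda(a+\delta\xi)}\ge e^{\Lambda(a)}$. Equivalently,
\[
\EE\left[e^{\delta\langle b,\xi\rangle}\big(1-e^{-\Gamma(\delta\xi)}\big)\right]
\le\EE e^{\delta\langle b,\xi\rangle}-1=\frac{\delta^2}2\sum_{y\in F}b(y)^2+o(\delta^2)\;.
\]
The integrand on the left is nonnegative, and on $B$ it equals
$(1+o(1))\Gamma(\delta\xi)$ uniformly. Next, the reflected vector $\xi'=2\Pi\xi-\xi$
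has the same distribution and the same norm as $\xi$, and $\Pi\xi=(\xi+\xi')/2$. By
convexity of $\Gamma$,
\begin{equation}
\label{eq:gap}
\EE[\Gamma(\delta\Pi\xi)1_B]\le\EE[\Gamma(\delta\xi)1_B]
\le\frac{\delta^2}2\sum_{y\in F}b(y)^2+o(\delta^2)\;.
\end{equation}

For small $\delta$, the vector $\sigma+\delta\Pi\xi$ lies in $E'\cap[-1,1]^M$ on the
event $B$. Terms linear in $\xi$ have mean zero on $B$, and $-\xi$ is distributed as
$\xi$. So minimality, \eqref{eq:gap} and~\eqref{eq:l2} give
\begin{align*}
0&\le\EE\big[\big(\Phi(\sigma+\delta\Pi\xi,\tau)-\Phi(\sigma,\tau)\big)1_B\big]\\
&=\sum_{j,\pm}\frac{\EE[\Gamma_{j,\pm}(\delta\Pi\xi)1_B]}{\beta_j}
-\frac{3200\,\theta\delta^2}M\EE\big[\|\Pi\xi\|_2^21_B\big]\\
&\le800\,\theta\delta^2-\frac{3200\,\theta\delta^2}M\EE\big[\|\Pi\xi\|_2^21_B\big]+o(\delta^2)\;.
\end{align*}
Divide by $\delta^2$, let $\delta\to0$, and then let $T\to\infty$. We obtain
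$\rank\Pi=\EE\|\Pi\xi\|_2^2\le M/4$, a contradiction.\qed

\section{Lower bounds}
\label{sec:lower}

We first record the simple example on degrading mentioned in the introduction.

\begin{clm}
\label{clm:degrade}
For $k\ge8$ there is a channel $W$ with $k$ inputs such that every degraded version
$V$ of $W$ with $V+1\mc W$ has at least $e^{\lfloor k/8\rfloor}$ outputs.
\end{clm}
\begin{proof}
Let $r=\lfloor k/8\rfloor$. The output of $W$ is a string $Y\in\X^r$ which contains
the input at a uniformly random position $N$ and independent uniform letters
elsewhere. For uniform $X$, the string $Y$ is uniform and independent of $N$, and
$I(X;Y)\ge\ln(k/r)>2$. If $Z$ is obtained by processing $Y$ and takes $L$ values,
then
\[
I(X;Z)\le I(X;Z|N)=\frac1r\sum_{i=1}^rI(Y_i;Z)\le\frac{I(Y;Z)}r\le\frac{\ln L}r\;.
\]
Thus $I(X;Z)\ge1$ requires $L\ge e^r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

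On input $x$, let $W$ output the unordered pair $\{x,x'\}$, where $x'$ is uniform
among the other $k-1$ inputs. Its outputs are the edges of a complete graph, and for
$P\in\{0,1\}^k$,
\begin{equation}
\label{eq:HW}
\HH_W(P)=\frac{\ln2}{k-1}\sum_{x\ne x'}P_xP_{x'}\;,
\end{equation}
where the sum is over ordered pairs. Let $\eps_0=10^{-8}$ and let $V$ be as in the
theorem. Write $m_z,\nu_z$ for the parameters of its outputs, and put
$A=\sum_zm_z\nu_z\nu_z^{\mathsf T}$. By~\eqref{eq:rows} and~\eqref{eq:H},
\begin{equation}
\label{eq:HV}
\HH_V(P)=(\text{a linear function of }P)-\sum_x\psi(P_x)+\sum_zm_z\psi(\langle\nu_z,P\rangle)\;,
\end{equation}
and likewise for $W$.

Call an output $z$ of $V$ an \emph{edge} if two entries of $\nu_z$ are at least
$0.4$, and call those two inputs its \emph{endpoints}. The first step is to show
that $V$ consists mostly of edges.

\begin{lem}
\label{lem:edges}
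The sum of $m_z$ over all edges is at least $3k/4$.
\end{lem}
\begin{proof}
For $|u|\le1$, the power series of $\psi$ gives
$u^2\le\psi(1+u)+\psi(1-u)\le u^2+u^4$. Let $\zeta$ be uniform in $\{-1,1\}^k$, let
$0<t\le1$, and write $\Delta=\HH_V-\HH_W$. Every posterior $\nu_y$ of $W$ satisfies
$\EE\langle\nu_y,\zeta\rangle^2=1/2$. By Claim~\ref{clm:equiv} and~\eqref{eq:HV},
\[
4\eps k\ge\EE\big[\Delta(\one+t\zeta)+\Delta(\one-t\zeta)-2\Delta(\one)\big]
\ge t^2\tr A-t^2k/2-t^4k\;.
\]
Taking $t^2=2\sqrt\eps$, we get $\tr A\le(1/2+4\sqrt\eps)k$.

Let $X$ be uniform and let $Z$ be the output of $V$, so that $\Pr[Z=z]=m_z/k$. Put
$Q=2\nu_Z(X)$. Then $\EE Q=2\tr A/k\le1+8\sqrt\eps$ and
$-\EE\ln Q=H(X|Z)-\ln2\le\eps$. Hence $\EE[Q-1-\ln Q]\le9\sqrt\eps$. The function
$Q-1-\ln Q$ is nonnegative, and it exceeds $0.017$ outside $[0.8,1.2]$. It follows
that
\[
\Pr\big[\nu_Z(X)\notin[0.4,0.6]\big]\le0.1\;.
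\]
If $z$ is not an edge, then at most one entry of $\nu_z$ lies in $[0.4,0.6]$, so
given $Z=z$ this event has probability at least $0.4$. Therefore $Z$ is an edge with
probability at least $3/4$.
\end{proof}

\paragraph{Proof of part 1)}
We use the fact that a sparse graph has unusually small cuts, in the spirit
of~\cite{Alo97}. Let $d=20L/k$. At most $k/10$ inputs are endpoints of more than $d$
edges. By~\eqref{eq:rows}, the sum of $m_z$ over the edges with a given endpoint is
at most $2.5$. Delete all edges at those inputs. The remaining edges have
$\sum m_z\ge k/2$.

For $x\ne x'$, let $a_x(x')$ be the sum of $m_z\nu_z(x)\nu_z(x')$ over the remaining
edges with endpoints $x,x'$, and let $a_x(x)=0$. Then $a_x(x')=a_{x'}(x)\le A(x,x')$.
Each vector $a_x$ has at most $d$ nonzero entries, and $\sum_x\|a_x\|_1\ge0.16k$.
Consequently,
\begin{equation}
\label{eq:rownorms}
\sum_x\|a_x\|_2\ge\frac{0.16k}{\sqrt d}\;.
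\end{equation}
Let $\mathbf e_x$ be the standard basis vectors. Define nonnegative unit vectors by
$u_x=(\mathbf e_x+a_x/\|a_x\|_2)/\sqrt2$ if $a_x\ne0$, and by $u_x=\mathbf e_x$
otherwise. Let $g$ be a standard Gaussian vector in $\R^k$, and let $S_x$ be the
indicator of $\langle u_x,g\rangle>0$. Then $\EE S_x=1/2$, and by Sheppard's formula,
\begin{equation}
\label{eq:sheppard}
\frac{\langle u_x,u_{x'}\rangle}{2\pi}\le\Cov(S_x,S_{x'})
=\frac{\arcsin\langle u_x,u_{x'}\rangle}{2\pi}\le\frac{\langle u_x,u_{x'}\rangle}4\;.
\end{equation}
Let $S'$ be uniform in $\{0,1\}^k$ and independent of $g$. We compare $S$ with $S'$
on both channels.

On $\{0,1\}^k$, consider $G(P)=\HH_V(P)-\frac12P^{\mathsf T}AP$. By~\eqref{eq:HV},
this is a linear function plus $\sum_zm_z\phi(\langle\nu_z,P\rangle)$, where
$\phi(t)=\psi(t)-t^2/2$ is convex on $[0,1]$. Hence the increment of $G$ in any one
coordinate is a nondecreasing function of the other coordinates.

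This implies $\EE G(S)\ge\EE G(S')$, by the following known argument
(cf.~\cite{CV04}). Replace the coordinates of $S$ by those of $S'$, one at a time.
Replacing coordinate $x$ lowers the expectation of $G$ by the covariance of $S_x$
with the increment of $G$ in that coordinate. Both are nondecreasing functions of
the independent coordinates of $(g,S')$, so this covariance is nonnegative by
Harris's inequality.

If $a_x(x')>0$, then $\langle u_x,u_{x'}\rangle\ge a_x(x')/(2\|a_x\|_2)$. Together
with~\eqref{eq:rownorms} and~\eqref{eq:sheppard}, this yields
\begin{equation}
\label{eq:gainV}
\EE\HH_V(S)-\EE\HH_V(S')\ge\frac12\sum_{x\ne x'}A(x,x')\Cov(S_x,S_{x'})
\ge\frac1{8\pi}\sum_x\|a_x\|_2\ge\frac k{160\sqrt d}\;.
\end{equation}
On the other hand, each coordinate is in the support of at most $d+1$ of the vectors
$u_x$. By Cauchy--Schwarz, $\|\sum_xu_x\|_2^2\le(d+1)k$, that is,
$\sum_{x\ne x'}\langle u_x,u_{x'}\rangle\le dk$. So~\eqref{eq:HW}
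and~\eqref{eq:sheppard} give
\begin{equation}
\label{eq:gainW}
\EE\HH_W(S)-\EE\HH_W(S')\le\frac{\ln2}{k-1}\cdot\frac{dk}4\le d\;.
\end{equation}
Since $\EE\|S\|_1=\EE\|S'\|_1=k/2$, the left-hand sides of~\eqref{eq:gainV}
and~\eqref{eq:gainW} differ by at most $\eps k$. Therefore
\[
\frac k{160\sqrt d}\le d+\eps k\;.
\]
If $d\le\eps^{-2}$, then $k\ge\eps^{-3}$ implies $d\le\eps k$, and we get
$d\ge(320\eps)^{-2}$. The same bound holds trivially if $d>\eps^{-2}$. As $L=dk/20$,
part 1) follows.

\paragraph{Proof of part 2)}
Let $z$ be an edge, and let $X$ be uniform on its two endpoints. On the channel $W$
we have $H(X|Y)=\ln2/(k-1)$. On the channel $V$, the output $z$ has probability at
least $0.4m_z$, and given $z$ both inputs have probability at least $0.4$. Thus
$H(X|Z)\ge0.4m_z\cdot0.67\ge m_z/4$. If $V\mc W$, then $H(X|Z)\le H(X|Y)$, and so
$m_z\le3/(k-1)$. By Lemma~\ref{lem:edges}, there are at least $k(k-1)/4$ edges.\qed

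\section{List decoding and hidden Markov processes}
\label{sec:app}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Take $V$ from Theorem~\ref{thm:main} with advantage $\eps/8$. The argument is
symmetric in the two channels, so assume that the codes are reliable on $W$. By
Fano's inequality, $H(X^n|Y^n)=o(n)$ uniformly over all distributions of $X^n$ on
$\mathcal C_n$. By Proposition~\ref{pro:tensor}, for large $n$ all these
distributions satisfy $H(X^n|Z^n)\le\eps n/4$.

Let $\ell=e^{\eps n/2}$. For a given distribution, list the codewords whose posterior
probability is at least $1/\ell$. This list has size at most $\ell$, and by Markov's
inequality it contains $X^n$ with probability at least $1/2$. By the minimax theorem,
there is a single random decoder $D$ with list size at most $\ell$ which succeeds
with probability at least $1/2$ for every codeword. Let
\[
D'(z)=\big\{x\in\mathcal C_n:\Pr\nolimits_D[x\in D(z)]\ge1/4\big\}\;.
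\]
Then $|D'(z)|\le4\ell$, and $D'$ succeeds with probability at least $1/4$ for every
codeword.

Finally, let $D''(z)$ be the union of $D'(z')$ over all $z'$ within Hamming distance
$n^{2/3}$ of $z$. Its size is at most $4\ell e^{o(n)}\le e^{\eps n}$ for large $n$.
Suppose that $x$ is sent. The distance from $Z^n$ to $\{z:x\in D'(z)\}$ is a
1-Lipschitz function of independent symbols, and it is zero with probability at
least $1/4$. By McDiarmid's inequality its mean is $O(\sqrt n)$, and it exceeds
$n^{2/3}$ with probability $o(1)$, uniformly in $x$. So $D''$ has vanishing maximal
error probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hmm}]
Take $V$ from Theorem~\ref{thm:main} with advantage $\eps$. By stationarity,
$I(X^n;Y^n)=H(Y^n)-nH(Y_1|X_1)$, and likewise for $Z$. By
Proposition~\ref{pro:tensor}, the two mutual informations differ by at most $\eps n$.
Divide by $n$ and let $n\to\infty$.
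\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:volume}}

\paragraph{Part 1)}
The set $K(a)$ is compact, convex and symmetric about the origin, or it is empty. It
grows with each coordinate of $a$, and $K(0)=[-\theta,\theta]^k$. Its volume is
positive if and only if it contains a ball around the origin, that is, if and only
if $h_a>0$ on the unit sphere. This is an open condition on $a$.

For $0<t<1$ we have $tK(a)+(1-t)K(a')\subseteq K(ta+(1-t)a')$. Hence $\Lambda$ is
concave by the Brunn--Minkowski inequality, and so it is continuous on the open set
where it is finite. Now suppose that $\vol K(a)=0$. If $\|a'-a\|_\infty\le\delta$,
then $K(a')\subseteq K(a+\delta\one)$. The latter sets decrease to $K(a)$ as
$\delta\downarrow0$. Thus $\Lambda(a')\to-\infty$ as $a'\to a$.

\paragraph{Part 2)}
We use two classical facts of convex geometry. Let $h>0$ and $f$ be continuous
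functions on the unit sphere, and let
$K_t=\{v:\langle v,P\rangle\le h(P)+tf(P)\text{ for all unit }P\}$. Aleksandrov's
variational formula~\cite[Lemma 7.5.3]{Sch14} states that
\[
\frac d{dt}\vol K_t\Big|_{t=0}=\int f\,dS_{K_0}\;,
\]
where $S_K$ is the surface area measure of $K$. Second, if $f$ is the support function
of a compact convex set $D$, then $\int f\,dS_K$ is $k$ times the mixed volume of
$K,\ldots,K,D$. In particular, it is nondecreasing in $K$ under
inclusion~\cite[Section 5.1]{Sch14}.

Fix all coordinates of $a$ except $t=a_y$, and let $\varphi(t)=\vol K(a)$. By part 1),
$\varphi$ is continuous and nondecreasing. A seminorm is the support function of a
compact convex set. So, on the interval where $\varphi>0$, its derivative
$\int f_y\,dS_{K(a)}$ is nonnegative and nondecreasing in $t$. To the left of this
interval $\varphi$ is zero. Therefore $\varphi$ is convex on $\R$.

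\paragraph{Part 3)}
Let $v\in K(\theta\one)$. Take $P_x=\operatorname{sign}(v_x)$ if $|v_x|>\theta$, and
$P_x=0$ otherwise. The inequality defining $K(\theta\one)$ gives
$\sum_x(|v_x|/\theta-1)_+\le\kappa k$. Hence, for every $t>0$,
\[
\vol K(\theta\one)\le e^{t\kappa k}\left(\int_\R e^{-t(|v|/\theta-1)_+}\,dv\right)^k
=e^{t\kappa k}(2\theta)^k(1+1/t)^k\;.
\]
Taking $t=\kappa^{-1/2}$ gives $\Lambda(\theta\one)\le2k\sqrt\kappa$.\qed

\begin{thebibliography}{JLLS23}
\small

\bibitem[AGK76]{AGK76}
R.~Ahlswede, P.~G\'acs and J.~K\"orner.
Bounds on conditional probabilities with applications in multi-user communication.
\emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 34, 1976.

\bibitem[AL16]{AL16}
G.~Aubrun and C.~Lancien.
Zonoids and sparsification of quantum measurements.
\emph{Positivity} 20, 2016.

\bibitem[Alo97]{Alo97}
N.~Alon.
On the edge-expansion of graphs.
\emph{Combin. Probab. Comput.} 6, 1997.

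\bibitem[BSS12]{BSS12}
J.~Batson, D.~A.~Spielman and N.~Srivastava.
Twice-Ramanujan sparsifiers.
\emph{SIAM J. Comput.} 41, 2012.

\bibitem[BST19]{BST19}
N.~Bansal, O.~Svensson and L.~Trevisan.
New notions and constructions of sparsification for graphs and hypergraphs.
\emph{FOCS}, 2019.

\bibitem[CV04]{CV04}
T.~C.~Christofides and E.~Vaggelatou.
A connection between supermodular ordering and positive/negative association.
\emph{J. Multivariate Anal.} 88, 2004.

\bibitem[GRP20]{GRP20}
Y.~Gu, H.~Roozbehani and Y.~Polyanskiy.
Broadcasting on trees near criticality.
\emph{ISIT}, 2020. arXiv:2005.07801.

\bibitem[HRF22]{HRF22}
C.~Hirche, C.~Rouz\'e and D.~Stilck Fran\c{c}a.
On contraction coefficients, partial orders and approximation of capacities for
quantum channels.
\emph{Quantum} 6, 2022. arXiv:2011.05949.

\bibitem[JLLS23]{JLLS23}
A.~Jambulapati, J.~R.~Lee, Y.~P.~Liu and A.~Sidford.
Sparsifying sums of norms.
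\emph{FOCS}, 2023.

\bibitem[KH24]{KH24}
D.~Kougang-Yombi and J.~H\k{a}z{\l}a.
A quantitative version of more capable channel comparison.
arXiv:2401.14214, 2024.

\bibitem[KM77]{KM77}
J.~K\"orner and K.~Marton.
Comparison of two noisy channels.
In \emph{Topics in Information Theory}, North-Holland, 1977.

\bibitem[KT19]{KT19}
A.~Kartowsky and I.~Tal.
Greedy-merge degrading has optimal power-law.
\emph{IEEE Trans. Inform. Theory} 65, 2019. arXiv:1703.04923.

\bibitem[LWZ25]{LWZ25}
L.~C.~Lau, R.~Wang and H.~Zhou.
Spectral sparsification by deterministic discrepancy walk.
\emph{SOSA}, 2025.

\bibitem[OT21]{OT21}
O.~Ordentlich and I.~Tal.
An upgrading algorithm with optimal power law.
\emph{IEEE Trans. Inform. Theory} 67, 2021. arXiv:2004.00869.

\bibitem[PV23]{PV23}
L.~Pesenti and A.~Vladu.
Discrepancy minimization via regularization.
\emph{SODA}, 2023.

\bibitem[RR20]{RR20}
V.~Reis and T.~Rothvoss.
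Linear size sparsifier and the geometry of the operator norm ball.
\emph{SODA}, 2020.

\bibitem[RR26]{RR26}
V.~Reis and T.~Rothvoss.
Linear-size $\ell_1$ sparsifiers.
Preprint, 2026. Cited from memory, for attribution only.

\bibitem[Sch14]{Sch14}
R.~Schneider.
\emph{Convex Bodies: The Brunn--Minkowski Theory}.
Second edition, Cambridge University Press, 2014.

\bibitem[SV16]{SV16}
I.~Sason and S.~Verd\'u.
$f$-divergence inequalities.
\emph{IEEE Trans. Inform. Theory} 62, 2016.

\bibitem[Tal17]{Tal17}
I.~Tal.
On the construction of polar codes for channels with moderate input alphabet sizes.
\emph{IEEE Trans. Inform. Theory} 63, 2017.

\bibitem[Tal90]{Tal90}
M.~Talagrand.
Embedding subspaces of $L_1$ into $\ell_1^N$.
\emph{Proc. Amer. Math. Soc.} 108, 1990.

\bibitem[TV13]{TV13}
I.~Tal and A.~Vardy.
How to construct polar codes.
\emph{IEEE Trans. Inform. Theory} 59, 2013.

\end{thebibliography}
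\end{document}
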